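\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\fB}{\mathfrak B}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Universal Approximation in Operator Norm:\\ Equivariant Operators, Their Derivatives, and Bounded Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
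\maketitle

\begin{abstract}
De Feo showed that encoder--decoder networks and Fourier Neural Operators (FNOs) are not universal when derivatives are measured in operator norm. We prove that, for smooth translation-equivariant operators on Sobolev spaces of the torus, the only obstruction is the truncation of Fourier modes. Networks with one hidden layer, whose weights are bounded Fourier multipliers, approximate every such operator together with any number of its derivatives in operator norm. If the operator is smooth on $H^{s_0}$, $s_0>d/2$, the approximation is uniform on \emph{bounded} subsets of $H^s$ for every $s>s_0$, and inputs, directions and outputs are all measured in $H^s$. For analytic operators, the width needed on a ball is polynomial in the inverse accuracy.

Without assuming any symmetry, we determine exactly which $C^k$ operators can be approximated in operator norm with a given class of multipliers, both on compact sets and in weighted Fr\'echet--Sobolev norms. In particular we find the closure of the FNOs. It misses the cell problem of homogenization, on which every FNO has derivative error at least $1/2$. Adding polynomials in the Riesz transforms gives a finitely parametrized architecture that approximates the solution operators of all nondegenerate nonlinear elliptic systems on the torus.
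\end{abstract}

{\small\tableofcontents}

\section{Introduction}
\subsection{Main Results}
Let $X^t=H^t(\T^d;\R^a)$ and $Y^t=H^t(\T^d;\R^b)$, and let $F$ be a nonlinear operator between these spaces, typically the solution map of a PDE. Derivative-Informed Operator Learning (DIOL) looks for a surrogate $G$ that reproduces $F$ and its first $k$ derivatives on a set $\Omega$ of inputs. The error that controls stability and Newton-type methods is
\begin{equation}\label{eq:norm}
\|F-G\|_{k,\Omega,t}:=\max_{0\le i\le k}\ \sup_{u\in\Omega}\ \|D^iF(u)-D^iG(u)\|_{\cL^i(X^t,Y^t)} .
\end{equation}
Its averaged version, for a finite input measure $\nu$, is the Fr\'echet--Sobolev norm
\begin{equation}\label{eq:sob}
\|F-G\|_{\mathcal W^{k,p}_\nu}^p:=\sum_{i=0}^k\int\|D^iF(u)-D^iG(u)\|^p_{\cL^i(X^t,Y^t)}\,d\nu(u).
\end{equation}

\paragraph{The known obstruction.}
In finite dimensions one hidden layer makes both errors small \cite{hornik}. In infinite dimensions, de Feo \cite{defeo} proved that Universal Approximation (UA) fails for \eqref{eq:norm} on compact sets and for \eqref{eq:sob}. His theorem covers every architecture whose derivatives have finite rank, and every architecture that depends continuously on a separable set of parameters. He recovered UA by passing to the weaker Bastiani topologies, in which the directions of differentiation are confined to a compact set or averaged.

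This leaves two questions. Which operators are lost in operator norm? Can some simple architecture recover those that come from PDEs? We answer both on the torus.

\paragraph{Multiplier networks.}
We use Hornik's networks with Fourier multipliers as inner weights:
\begin{equation}\label{eq:net}
G(u)(x)=\sum_{j=1}^W c_j\,\sigma\big((A_ju)(x)+b_j(x)\big),\qquad \widehat{A_ju}(n)=m_j(n)\,\hat u(n),\quad n\in\Z^d .
\end{equation}
Here $\sigma$ is any smooth nonpolynomial function, $c_j\in\R^b$, and the symbols $m_j$ are bounded. In an FNO \cite{fno} each symbol is constant outside a finite set of modes. We drop this restriction.

\paragraph{Symmetry restores UA, even on bounded sets.}
Call $F$ \emph{equivariant} if it commutes with translations. Our main result is Theorem \ref{th:bounded}:
\begin{quote}\itshape
If $F:X^{s_0}\to Y^{s_0}$ is smooth and equivariant and $s>s_0>d/2$, then for every $k$, every bounded $\Omega\subset X^s$ and every $\eps>0$ there is a network \eqref{eq:net}, with constant biases, such that $\|F-G\|_{k,\Omega,s}<\eps$.
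\end{quote}
No equation for $F$ is assumed, and neither $\Omega$, $F$ nor $DF(u)$ need be compact. The theorem applies to elliptic, parabolic and dispersive solution maps alike (Section \ref{sec:motivation}). If $F$ is analytic and $\Omega$ is a ball, the width can be taken to be $W\le C\eps^{-\gamma}$, however small the gap $s-s_0$ is (Theorem \ref{th:rate}).

\paragraph{The closure is described exactly.}
For any admissible class of symbols, and with no symmetry assumption, a $C^k$ operator can be approximated on compact sets if and only if two conditions hold at each input (Theorem \ref{th:closure}). The first derivative must be a norm limit of operators that are banded in the Fourier basis, with diagonals in the given class. The higher derivatives must become small when two of their arguments have high frequency. Depth does not enlarge the closure. The same two conditions govern \eqref{eq:sob} (Theorem \ref{th:sobolev}).

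\paragraph{Elliptic equations need finitely many parameters, but not those of an FNO.}
For solution operators of nonlinear elliptic systems, it is enough to add polynomials in the Riesz transforms to the FNO weights. In the analytic equivariant case, polynomially many real parameters suffice (Theorem \ref{th:elliptic}). The addition is necessary. For the cell problem of homogenization, FNOs of any depth, width and number of modes have derivative error at least $1/2$ (Theorem \ref{th:fno}).

\paragraph{Scope.}
We treat periodic problems and Sobolev exponents above $d/2$. The results concern expressivity, and we give no bounds on the size of the weights or on training. For a general equivariant operator each weight $m_j$ is an infinite sequence. By \cite{defeo} some nonseparable parameter is to be expected, and Remark \ref{rem:sharp} shows that no smaller closed class of symbols would do.

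\subsection{Relation to the State of the Art}
\paragraph{Approximation of derivatives.}
Existing theorems for operator networks use Gaussian Sobolev norms \cite{luo}, Hilbert--Schmidt norms along smoother directions \cite{yao}, or topologies of Bastiani type \cite{cohen,pestov,defeo}; see \cite{schmocker} for weighted versions. The survey \cite[Section 5.2]{swz} notes that the operator norm would be the natural choice in the training loss. We know of no earlier universality theorem for neural operators that reaches noncompact derivatives in that norm, and of no earlier description of the closure of the FNOs in it.

\paragraph{Approximation of values.}
The UA theorems for FNOs \cite{klm,lls} and for shift-invariant maps \cite{boyd,yarotsky} hold on compact input sets. There, even a single retained mode suffices \cite{lls}. Bounded sets behave differently. Maps that factor through finite-dimensional spaces approximate only weakly continuous maps \cite{aron}, and polynomials do not approximate all uniformly smooth functions on the Hilbert ball \cite{ns}.

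\paragraph{Rates.}
Finite smoothness forces exponential complexity \cite{ls}, whereas holomorphy yields algebraic rates on suitable compact sets \cite{cd,hsz}. Theorem \ref{th:rate} has algebraic width on a noncompact set, with no loss of derivatives. Its hyperbolic-cross count is familiar from that literature. Its first step, analytic continuation from Taylor coefficients through a map of the disc, is classical; see for example \cite{barvinok}.

\paragraph{Origin of the tools.}
Layers with learned untruncated symbols were proposed in \cite{shin}, and learning linear pseudodifferential operators is studied in \cite{chen}. Alternating pointwise maps with a singular multiplier is the basis of the FFT solver of \cite{ms} for the cell problem. Approximation by maps that are affine in the high frequencies goes back to Shnirelman's quasiruled maps \cite{shnirelman} and to Bony's paralinearization \cite{bony}. That equivariance turns smoothness of an operator into spatial regularity is an idea of Ebin and Marsden \cite{em}. We apply it to the approximation error. The description of band-dominated operators by norm continuity is standard \cite{rrs}, as is the extraction of products from a nonpolynomial activation \cite{leshno}.

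\paragraph{Outline.}
Section \ref{sec:motivation} gives motivations and examples, and Section \ref{sec:arch} defines the architectures. Section \ref{sec:uat} states the approximation theorems, and Section \ref{sec:elliptic} treats elliptic equations. Appendices \ref{app:basic}--\ref{app:para} develop the tools, and Appendix \ref{app:proofs} proves the theorems.

\section{Motivations for Operator Norms}\label{sec:motivation}
\subsection{Inverse Problems and Optimization}
Suppose that $\|F-G\|_{1,\Omega,s}\le\eps$ on a convex set $\Omega$. If $F$ is stable, in the sense that $\|F(u)-F(v)\|_s\ge c\|u-v\|_s$ on $\Omega$, then so is $G$, with constant $c-\eps$. If $\|DF(u)^{-1}\|\le M<1/\eps$, then $DG(u)$ is invertible and
\[
\|I-DG(u)^{-1}DF(u)\|\le \frac{M\eps}{1-M\eps}.
\]
So the surrogate Jacobian is a preconditioner of the same quality at all frequencies. A small Bastiani error implies neither property, since it is achieved by surrogates whose derivatives have finite rank.

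\subsection{Equivariant Solution Operators}
\begin{example}[The cell problem]\label{ex:cell}
Let $d\ge2$, and let $\mathbf e_1$ be the first coordinate vector. For a log-conductivity $u$, let $w$ solve
\[
\operatorname{div}\big(e^u(\nabla w+\mathbf e_1)\big)=0\quad\text{on }\T^d,\qquad\text{and put}\qquad F_{\rm cell}(u):=\nabla w .
\]
This is a standard target of operator learning \cite{homog}. It is equivariant and analytic on $H^t$ for all $t>d/2$, as we check in the proof of Theorem \ref{th:fno}.
\end{example}

\begin{example}[Evolution equations]
Consider a semilinear heat or Schr\"odinger equation with polynomial nonlinearity, or the Navier--Stokes equations with Leray-projected data. For $s_0>d/2$, the data whose $H^{s_0}$ solution exists up to time $T$ form an open set. On it the time-$T$ map is equivariant, and it is analytic by the implicit function theorem applied to Duhamel's formula. For the Euler equations, the map from the initial velocity to the Lagrangian displacement is smooth for $s_0>d/2+1$ \cite{em}, and it is equivariant.
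\end{example}

Variable coefficients and forcing terms are covered by regarding them as further components of the input. Operators that gain or lose derivatives are covered by composing with a power of $\Lambda=(1-\Delta)^{1/2}$.

\section{Multiplier Networks and Examples}\label{sec:arch}
We write $\br n=(1+|n|^2)^{1/2}$ and $(\tau_yu)(x)=u(x+y)$. An operator $F$ on a translation-invariant set is equivariant if $F(\tau_yu)=\tau_yF(u)$. The projection onto the modes $|n|\le N$ is $P_N$, and $Q_N=I-P_N$. Throughout, $C^k$ means continuously Fr\'echet differentiable $k$ times, and $\sigma\in C^\infty(\R)$ is not a polynomial.

\begin{definition}[Symbol classes]
A \emph{symbol class} is a subalgebra $\cS\subset\ell^\infty(\Z^d;\mathbb C)$ with the following properties. It contains the constants and the finitely supported sequences. It is stable under complex conjugation and under $n\mapsto-n$. Its closure $\overline\cS$ is stable under shifts of $\Z^d$.

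An \emph{$\cS$-multiplier} is a Fourier multiplier whose matrix symbol has entries in $\cS$ and satisfies $m(-n)=\overline{m(n)}$, so that it preserves real functions.
\end{definition}

\begin{example}\label{ex:classes}
We use three classes.
\begin{enumerate}[(a)]
\item The full class $\ell^\infty$.
\item The FNO class $\cS_F$: a constant plus a finitely supported sequence.
\item The Riesz class $\cS_R$: a polynomial in $\iota(n):=(n,1)/\br n\in\R^{d+1}$ plus a finitely supported sequence.
\end{enumerate}
The closure of $\cS_R$ is shift invariant because $\iota(n+l)-\iota(n)\to0$ as $|n|\to\infty$. Elements of $\cS_F$ and $\cS_R$ are given by finitely many numbers.
\end{example}

\begin{definition}[Band operators]
A \emph{band operator} $X^t\to Y^t$ is one whose components are finite sums $u\mapsto\sum_j\phi_j\,A_ju$, with real trigonometric polynomials $\phi_j$ and scalar-valued $\cS$-multipliers $A_j$. The norm closure of the band operators in $\cL(X^t,Y^t)$ is denoted by $\fB^t_\cS$.
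\end{definition}

\begin{definition}[Networks]
A \emph{shallow $\cS$-network} of width $W$ is a map \eqref{eq:net} with scalar-valued $\cS$-multipliers $A_j$ and trigonometric polynomials $b_j$.

A \emph{deep $\cS$-network} on $H^t$, $t>d/2$, is a finite composition, with arbitrary numbers of channels, of two kinds of maps: superposition operators $v\mapsto g\circ v$ with $g$ smooth, and affine maps $v\mapsto Tv+b$ with $T\in\fB^t_\cS$ and $b\in H^t$.
\end{definition}

The space $\fB_\cS^t$ contains all compact operators (Lemma \ref{lem:band}). So deep $\cS_F$-networks include all FNOs with smooth activations, with positional encodings, and with any compact kernel layers. On inputs with frequencies $|n|\le N$, a shallow $\ell^\infty$-network is an FNO that keeps all available modes. In this reading, our theorems say that its width and its error do not depend on $N$.

\section{Universal Approximation Theorems}\label{sec:uat}
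The proofs are in Appendix \ref{app:proofs}.

\subsection{The Closure in Compact-Open Topologies}
For a symmetric $i$-linear map $T$ with $i\ge2$, put
\[
\eta_N(T):=\|T(Q_N\,\cdot\,,Q_N\,\cdot\,,\cdot\,,\dots,\cdot\,)\|_{\cL^i(X^t,Y^t)} .
\]
This is nonincreasing in $N$. We call $T$ \emph{paralinear} if $\eta_N(T)\to0$, and we count all bounded linear maps as paralinear. For $F\in C^k(U,Y^t)$, with $U\subset X^t$ open, consider the conditions
\begin{enumerate}[leftmargin=4em]
\item[(C1)] $DF(u)\in\fB^t_\cS$ for all $u\in U$;
\item[(C2)] $D^iF(u)$ is paralinear for all $u\in U$ and $2\le i\le k$.
\end{enumerate}

\begin{theorem}[Exact closure]\label{th:closure}
Let $t>d/2$, $k\ge1$ and $F\in C^k(U,Y^t)$. The following are equivalent.
\begin{enumerate}[(i)]
\item For every compact $K\subset U$ and $\eps>0$ there is a shallow $\cS$-network $G$ with $\|F-G\|_{k,K,t}<\eps$.
\item The same holds with deep $\cS$-networks.
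\item $F$ satisfies {\rm(C1)} and {\rm(C2)}.
\end{enumerate}
If $F$ is equivariant, then {\rm(C1)} holds for $\cS=\ell^\infty$, and the biases in {\rm(i)} can be taken constant. In particular, every equivariant $C^1$ operator satisfies {\rm(i)} with $k=1$ and $\cS=\ell^\infty$.
\end{theorem}

\subsection{Universal Approximation on Bounded Sets}
\begin{theorem}[Main theorem]\label{th:bounded}
Let $d/2<s_0<s$ and $k\ge0$, and let $\kappa>s-s_0$ be an integer. Let $U\subset X^{s_0}$ be open and translation invariant, and let $F\in C^{k+\kappa}(U,Y^{s_0})$ be equivariant.

Then $F\in C^k(U\cap X^s,Y^s)$. For every bounded $\Omega\subset X^s$ whose closure in $X^{s_0}$ lies in $U$, and every $\eps>0$, there is a shallow $\ell^\infty$-network $G$ with constant biases such that
\[
\|F-G\|_{k,\Omega,s}<\eps .
\]
If $F$ satisfies {\rm(C1)} on $U$ for a symbol class $\cS$, then $G$ can be taken to be an $\cS$-network.
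\end{theorem}

\begin{remark}[The hypotheses are needed]\label{rem:sharp}\leavevmode
\begin{enumerate}[(a)]
\item Equivariance cannot simply be dropped. For the reflection $Ju(x)=u(-x)$, the orbit $\tau_yJ\tau_{-y}=\tau_{2y}J$ is not norm continuous. So $J$ violates (C1) by Lemma \ref{lem:band}(iii).
\item One cannot take $s=s_0$. The map sending $u$ to the constant function $\|u\|_s^2$ is smooth and equivariant on $X^s$, and it violates (C2).
\item No smaller closed symbol class is universal. A linear multiplier satisfies (C1) only if its symbol has entries in $\overline\cS$, by Lemma \ref{lem:band}(ii).
\end{enumerate}
\end{remark}

Let $\mathbb B_R$ be the closed ball of $X^s$ with center $0$ and radius $R$.

\begin{theorem}[Polynomial width]\label{th:rate}
In Theorem \ref{th:bounded}, assume that $F:U\to Y^{s_0}$ is real analytic and that $\Omega=\mathbb B_R\subset U$. Then there are constants $C,\gamma$, independent of $\eps\in(0,1)$, such that $G$ can be chosen with width $W\le C\eps^{-\gamma}$.
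\end{theorem}

The radius $R$ need not be small, and the Taylor series of $F$ at $0$ need not converge on $\mathbb B_R$. The constants depend on $F,R,k,s,s_0$ and the dimensions.

\subsection{Universal Approximation in Fr\'echet--Sobolev Norms}
\begin{theorem}\label{th:sobolev}
Let $t>d/2$, $k\ge1$ and $1\le p<\infty$, and suppose that $\sigma$ and all its derivatives are bounded. Let $\nu$ be a finite Borel measure on $X^t$ with finite moments of all orders. Let $F\in C^k(X^t,Y^t)$ have $\|F\|_{\mathcal W^{k,p}_\nu}<\infty$, and let $F,\dots,D^kF$ be bounded on bounded sets.

If $F$ satisfies {\rm(C1)} and {\rm(C2)}, then it is a limit of shallow $\cS$-networks in the norm \eqref{eq:sob}. If $\nu$ has full support, the two conditions are also necessary.
\end{theorem}

By Theorems \ref{th:closure} and \ref{th:bounded}, a smooth equivariant operator on $X^{s_0}$ satisfies (C1) for $\ell^\infty$, (C2) and the boundedness assumption on $X^t$ for every $t>s_0$. For such an operator, the only condition left is that its norm be finite.

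\section{Finitely Many Parameters for Elliptic Equations}\label{sec:elliptic}
Consider an equation for $v\in Y^t$ of the form
\begin{equation}\label{eq:implicit}
\Phi(u,v):=M_1\,g\big(M_0(u,v)\big)=0,\qquad \Phi:X^t\times Y^t\to Y^t .
\end{equation}
Here $g$ is a smooth map between Euclidean spaces, applied pointwise, and $M_0,M_1$ are multipliers whose matrix symbols are Lipschitz functions of $\iota(n)$. Every nonlinear system $g(u,w,\nabla w,\dots,\nabla^rw)=0$ takes this form with $v=\Lambda^rw$. Invertibility of $D_v\Phi$ then says that the linearized system is an isomorphism from $H^{t+r}$ onto $H^t$. This is what we mean by a nondegenerate elliptic system.

\begin{theorem}[Riesz networks suffice]\label{th:elliptic}
Let $t>d/2$, let $U\subset X^t$ be open, and let $F:U\to Y^t$ be continuous. Assume that $\Phi(u,F(u))=0$ and that $D_v\Phi(u,F(u))$ is invertible for all $u\in U$.
\begin{enumerate}[(i)]
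\item $F$ is smooth, and it satisfies {\rm(C1)} for $\cS_R$ and {\rm(C2)} for all $k$. So it is approximated by shallow $\cS_R$-networks on compact sets. If it is equivariant, it is also approximated on bounded sets as in Theorem \ref{th:bounded}, with $s_0=t$.
\item Suppose that $F$ is equivariant, $g$ is real analytic, $s>t$ and $\mathbb B_R\subset U$. For each $k$ there are $C,\gamma$ such that, for every $\eps\in(0,1)$, some shallow $\cS_R$-network with at most $C\eps^{-\gamma}$ real parameters satisfies $\|F-G\|_{k,\mathbb B_R,s}<\eps$.
\end{enumerate}
\end{theorem}

\begin{theorem}[FNOs do not suffice]\label{th:fno}
Let $d\ge2$ and $s>d/2$. The operator $F_{\rm cell}$ satisfies the conclusion of Theorem \ref{th:elliptic}(ii) for every $R$. In contrast, every deep $\cS_F$-network $G$ on $H^s$ satisfies
\[
\|DF_{\rm cell}(0)-DG(0)\|_{\cL(X^s,Y^s)}\ge\frac12,\qquad \sup_{u\in\mathbb B_R}\|F_{\rm cell}(u)-G(u)\|_s\ge\frac R2\quad\text{for all }R>0 .
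\]
\end{theorem}

\appendix
\section{Basic notations}\label{app:basic}
We take $\T^d=(\R/2\pi\Z)^d$ with normalized measure, $e_n(x)=e^{in\cdot x}$, and $\|u\|_t^2=\sum_n\br n^{2t}|\hat u(n)|^2$. We also write $e_n$ for the operator of multiplication by $e_n$. The finite-dimensional space $P_NX^t$ is denoted by $E_N$. For $i=0$, we read $D^0F=F$ and $\cL^0(X^t,Y^t)=Y^t$. Real multilinear maps are extended to complex functions when convenient.

We use four standard facts. In the first two $t>d/2$; see \cite[Chapters 4 and 5]{rs}.
\begin{enumerate}[leftmargin=3.5em]
\item[(F1)] We have $\|vw\|_t\le C(\|v\|_\infty\|w\|_t+\|v\|_t\|w\|_\infty)$. The embeddings $H^t\subset C^0$ and $H^{t'}\subset H^t$, $t'>t$, are compact. Hence $H^t$ is an algebra, and $\|Q_N\|_{H^t\to C^0}\to0$.
\item[(F2)] For smooth $g$, the map $v\mapsto g(v)$ is smooth on $H^t$. Its derivatives are the pointwise expressions $D^ig(v)(h_1,\dots,h_i)$, and they are bounded on bounded sets. They grow at most polynomially in $\|v\|_t$ if $g$ and all its derivatives are bounded. The map is analytic if $g$ is.
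\item[(F3)] (Weierstrass.) Let $V$ be open in a finite-dimensional space and let $Z_0$ be a dense subspace of a Banach space $Z$. Every map in $C^k(V,Z)$ can be approximated with $k$ derivatives, uniformly on a given compact set, by polynomials with coefficients in $Z_0$.
\item[(F4)] (\cite[Theorem 4]{hornik}.) Let $\psi\in C^r(\R)$ be nonconstant and bounded together with its derivatives up to order $r$. Let $\lambda$ be a finite measure on $\R^N$ and $1\le q<\infty$. Then every $g\in C^\infty_c(\R^N)$ is a limit of linear combinations of the functions $\psi(w\cdot z+b)$ in the seminorm $\sum_{|\alpha|\le r}\|\partial^\alpha g\|_{L^q(\lambda)}$.
\end{enumerate}

\section{Band operators and paralinear maps}\label{app:band}
In this appendix and the next, $t>d/2$.

\begin{lemma}\label{lem:band}\leavevmode
\begin{enumerate}[(i)]
\item The spaces $\fB^t_\cS$ contain the compact operators and the multiplications by $H^t$ functions. They are stable under composition, and they contain the inverse of each invertible element.
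\item For $T\in\fB^t_\cS$, the diagonal $n\mapsto\widehat{Te_n}(n)$ has entries in $\overline\cS$.
\item $T\in\fB^t_{\ell^\infty}$ if and only if $y\mapsto\tau_yT\tau_{-y}$ is norm continuous. Consequently every equivariant $C^1$ operator satisfies {\rm(C1)} for $\ell^\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
A multiplier with a complex symbol $m$ in $\cS$ equals $A'+iA''$, where $A'$ and $A''$ are the $\cS$-multipliers with symbols
\begin{equation}\label{eq:reim}
\tfrac12\big(m(n)+\overline{m(-n)}\big),\qquad \tfrac1{2i}\big(m(n)-\overline{m(-n)}\big).
\end{equation}
So $\fB^t_\cS$ consists of the real operators in the closed complex span of the $e_lA$, where $l\in\Z^d$ and $A$ has a symbol with entries in $\overline\cS$.

(i) The span contains all matrix units of the Fourier basis, and hence the compact operators. It contains the multiplications, by (F1) and the density of trigonometric polynomials. We have $Ae_l=e_lA'$, where $A'$ has the shifted symbol, and this gives stability under composition.

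The $H^t$-adjoint of $e_l$ is $e_{-l}$ times the multiplier with symbol $(\br n/\br{n-l})^{2t}$. This symbol tends to $1$, so it lies in $\overline\cS$. The span is therefore stable under adjoints. Finally $T^{-1}=(T^*T)^{-1}T^*$, and $(T^*T)^{-1}$ is a norm limit of polynomials in $T^*T$.

(ii) Taking the diagonal is a contraction into $\ell^\infty$. It sends $e_lA$ to $0$ if $l\ne0$, and to the symbol of $A$ if $l=0$.

(iii) Since $\tau_y(e_lA)\tau_{-y}=e^{il\cdot y}e_lA$, all elements of $\fB^t_{\ell^\infty}$ have continuous orbits. Conversely, let the orbit of $T$ be continuous. By Fej\'er's theorem, $T$ is a norm limit of linear combinations of the operators $T_l=\int e^{-il\cdot y}\tau_yT\tau_{-y}\,dy$. Each $e_{-l}T_l$ is bounded and commutes with translations, so it is a multiplier with bounded symbol.

If $F$ is equivariant, then $\tau_yDF(u)\tau_{-y}=DF(\tau_yu)$, which is norm continuous in $y$.
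\end{proof}

\begin{lemma}\label{lem:compose}
Let $I_1,\dots,I_r$ be a partition of $\{1,\dots,i\}$, $i\ge2$, and let $T,T_1,\dots,T_r$ be paralinear, of degrees $r,|I_1|,\dots,|I_r|$. Then
\[
T\big(T_1((h_j)_{j\in I_1}),\dots,T_r((h_j)_{j\in I_r})\big)\to0\qquad(N\to\infty),
\]
uniformly over unit vectors $h_j$ with $h_1,h_2$ in the range of $Q_N$.
\end{lemma}
\begin{proof}
First let $S$ be paralinear of degree $q$. We claim that, for fixed $n$,
\begin{equation}\label{eq:lowout}
\|P_nS(Q_N\,\cdot\,,\cdot\,,\dots,\cdot\,)\|\to0\qquad(N\to\infty).
\end{equation}
For $N\ge m$, applying $P_m$ to the last $q-1$ arguments changes this map by at most $(q-1)\eta_m(S)$. What remains depends on $Q_Nh_1$ through finitely many fixed continuous linear functionals, so it tends to zero in norm. Letting $m\to\infty$ proves \eqref{eq:lowout}.

If $1$ and $2$ lie in the same block, the lemma follows from the paralinearity of the corresponding $T_j$. Otherwise, by \eqref{eq:lowout}, two arguments of $T$ lie within $o(1)$ of the range of $Q_n$. The upper limit is then at most $C\eta_n(T)$, and $n$ is arbitrary.
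\end{proof}

\begin{lemma}\label{lem:necessary}
Every deep $\cS$-network $G$ satisfies {\rm(C1)}, and {\rm(C2)} for all $k$. Moreover, for every $u$,
\begin{equation}\label{eq:weak}
G(u+h_N)-G(u)-DG(u)h_N\to0\quad\text{in }Y^t\text{ whenever }h_N\rightharpoonup0\text{ weakly in }X^t .
\end{equation}
\end{lemma}
\begin{proof}
All three properties are clear for the affine layers. For a superposition operator, (C1) follows from Lemma \ref{lem:band}(i). By (F1), $\|(Q_Nh)(Q_Nh')\|_t\to0$ uniformly over unit vectors, and with (F2) this gives (C2). The Taylor remainder in \eqref{eq:weak} is quadratic in $h_N$, with coefficients bounded in $H^t$. Its norm is therefore at most $C\|h_N\|_\infty\|h_N\|_t$, which tends to $0$.

The three properties pass to compositions. For (C1) use Lemma \ref{lem:band}(i). For (C2) use the Fa\`a di Bruno formula and Lemma \ref{lem:compose}. For \eqref{eq:weak}, note that it makes the increment $G(u+h_N)-G(u)$ weakly null again.
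\end{proof}

\section{Paralinearization and gain of regularity}\label{app:para}
\subsection{Products of multipliers}
Let $\cP_\cS$ be the space of operators whose components are finite sums of products
\begin{equation}\label{eq:product}
u\mapsto\phi\cdot(A_1u)\cdots(A_ju),\qquad j\ge0,
\end{equation}
where $\phi$ is a real trigonometric polynomial and the $A_i$ are scalar-valued $\cS$-multipliers. Let $\cP^{\rm eq}_\cS$ be the subspace obtained with constant $\phi$. These operators are continuous polynomials on every $H^t$, $t>d/2$.

A Fourier coefficient, viewed as a constant function, can be written as $\hat u(n)=e_{-n}\cdot(\hat u(n)e_n)$. So $\cP_\cS$ contains the maps
\begin{equation}\label{eq:contains}
u\mapsto q(P_Nu)\,\phi\qquad\text{and}\qquad u\mapsto q(P_Nu)\,Tu
\end{equation}
for every polynomial $q:E_N\to\R$, trigonometric polynomial $\phi$ and band operator $T$.

\begin{lemma}\label{lem:products}
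Every $\Psi\in\cP_\cS$ is a limit of shallow $\cS$-networks in $\|\cdot\|_{k,\Omega,t}$, for all $k$ and all bounded $\Omega\subset X^t$. For $\Psi\in\cP^{\rm eq}_\cS$ the biases can be taken constant, and each product of $j$ multipliers needs at most $2^j$ neurons, whatever the accuracy.
\end{lemma}
\begin{proof}
Let each of $L_1u,\dots,L_ju$ be either $Au$ or a fixed trigonometric polynomial. Choose $b\in\R$ with $\sigma^{(j)}(b)\ne0$. Then
\[
\delta^{-j}\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}\sigma\Big(b+\delta\sum_{i\in I}L_iu\Big)
=\prod_{i=1}^jL_iu\cdot\int_{[0,1]^j}\sigma^{(j)}\Big(b+\delta\sum_i\lambda_iL_iu\Big)d\lambda .
\]
By (F2), as $\delta\to0$ the integral tends to the constant $\sigma^{(j)}(b)$ with all its derivatives in $u$, uniformly on bounded sets. The left side is a network with $2^j$ neurons.
\end{proof}

\subsection{Approximation on compact sets}
Let $k\ge1$, let $V\subset X^t$ be open, and let $F\in C^k(V,Y^t)$. Let $B$ be the restriction of $DF$ to $V\cap E_n$. It is a $C^{k-1}$ map with values in $\cL(X^t,Y^t)$. For $N\ge n$ and a smooth map $\tilde B:E_n\to\cL(X^t,Y^t)$, put
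\begin{equation}\label{eq:twoscale}
F^\sharp(u):=F(P_Nu)+\tilde B(P_nu)\,Q_Nu .
\end{equation}
Using two cutoffs avoids any loss of smoothness.

\begin{lemma}\label{lem:twoscale}
Let $0\le i\le k$, and suppose that $u,P_nu,P_Nu\in V$. Write $T=D^iF(u)$. Then $T-D^iF^\sharp(u)=\mathcal H+\mathcal R$, where
\begin{align*}
\|\mathcal R\|\le{}& i\,\|T-D^iF(P_nu)\|+i\,\|D^{i-1}(B-\tilde B)(P_nu)\|\\
&+\|T-D^iF(P_Nu)\|+\|D^i\tilde B(P_nu)\|\,\|Q_Nu\|_t .
\end{align*}
The map $\mathcal H$ is a sum of $i(i-1)$ terms $T(\Pi_1\cdot,\dots,\Pi_i\cdot)$. In each term the $\Pi_j$ are orthogonal Fourier projections, and at least two of them vanish on $E_n$. In particular $\mathcal H=0$ for $i\le1$, and $\|\mathcal H\|\le i^2\eta_n(T)$ for $i\ge2$.
\end{lemma}
\begin{proof}
For $h=(h_1,\dots,h_i)$, let $h^{(l)}$ be the tuple with $Q_Nh_l$ in place $l$ and $P_nh_j$ in each place $j\ne l$. Set
\[
\mathcal H(h)=T(h)-T(P_Nh)-\sum_lT(h^{(l)}).
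\]
By telescoping,
\[
T(h)-T(P_Nh)=\sum_lT(P_Nh_1,\dots,P_Nh_{l-1},Q_Nh_l,h_{l+1},\dots,h_i).
\]
In the $l$-th summand, replace the other $i-1$ arguments one at a time by $P_nh_j$. Each replacement leaves a term with $Q_N$ in place $l$ and with $P_N-P_n$ or $Q_n$ in place $j$. So $\mathcal H$ has the stated form.

On the other hand,
\begin{align*}
D^iF^\sharp(u)(h)={}&D^iF(P_Nu)(P_Nh)+D^i\tilde B(P_nu)(P_nh)\,Q_Nu\\
&+\sum_lD^{i-1}\tilde B(P_nu)\big((P_nh_j)_{j\ne l}\big)Q_Nh_l .
\end{align*}
With $B$ in place of $\tilde B$, the $l$-th summand here equals $D^iF(P_nu)(h^{(l)})$. Subtracting gives the bound on $\mathcal R$.
\end{proof}

For $\theta>0$ we introduce a seminorm in which only one direction ranges over the whole unit ball:
\begin{equation}\label{eq:onerough}
[F]_{k,K}:=\max_{0\le i\le k}\sup\big\{\|D^iF(u)(h_1,\dots,h_i)\|_t:\ u\in K,\ \|h_j\|_{t+\theta}\le1\ (j<i),\ \|h_i\|_t\le1\big\}.
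\end{equation}
Clearly $[F]_{k,K}\le\|F\|_{k,K,t}$.

\begin{proposition}\label{prop:compact}
Let $F\in C^k(V,Y^t)$, $k\ge1$, satisfy {\rm(C1)}. Let $K\subset V$ be compact, and let $\eps,\theta>0$.
\begin{enumerate}[(i)]
\item There is $\Psi\in\cP_\cS$ with $[F-\Psi]_{k,K}<\eps$.
\item If {\rm(C2)} holds as well, there is $\Psi\in\cP_\cS$ with $\|F-\Psi\|_{k,K,t}<\eps$.
\end{enumerate}
If $F$ is equivariant, one can take $\Psi\in\cP_\cS^{\rm eq}$ in both cases.
\end{proposition}
\begin{proof}
We have $P_nu\to u$ uniformly on $K$. Hence $P_nK\subset V$ for large $n$, and $D^iF(P_nu)\to D^iF(u)$ in operator norm, uniformly on $K$.

The term $\mathcal H$ of Lemma \ref{lem:twoscale} is also small for large $n$, uniformly in $u\in K$ and $N\ge n$. In case (ii) this follows from Dini's theorem, applied to $u\mapsto\eta_n(D^iF(u))$. In case (i), one of the two high-frequency projections acts on some $h_j$ with $j<i$. So, on the directions in \eqref{eq:onerough}, we have $\|\mathcal H(h)\|_t\le i^2n^{-\theta}\|D^iF(u)\|$.

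We now make four choices, in this order.
\begin{enumerate}[1.]
\item Fix $n$ so that $\mathcal H$ and the first term in the bound for $\mathcal R$ are small.
\item By (C1) and (F3), choose a polynomial $\tilde B$ whose coefficients are band operators and which is $C^{k-1}$-close to $B$ on $P_nK$. This makes the second term small.
\item Choose $N$ so large that the last two terms are small on $K$.
\item By (F3), replace $F|_{V\cap E_N}$ in \eqref{eq:twoscale} by a polynomial whose coefficients are trigonometric polynomials and which is $C^k$-close to it on $P_NK$.
\end{enumerate}
The resulting map $\Psi$ lies in $\cP_\cS$ by \eqref{eq:contains}, and it has the required accuracy.

If $F$ is equivariant, first enlarge $K$ to the union of its translates, which is compact. Then replace $\Psi$ by $\int\tau_{-y}\Psi(\tau_y\,\cdot)\,dy$. This averaging fixes $F$ and does not increase either seminorm. It replaces each $\phi$ in \eqref{eq:product} by its mean.
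\end{proof}

\subsection{From compact sets to bounded sets}
For an equivariant map, the weak seminorm \eqref{eq:onerough} on a compact set controls the full operator norms on a bounded set of a smoother space.

\begin{lemma}\label{lem:transfer}
Let $0<\theta<1$ and $k\ge0$. Let $V\subset X^t$ be open and translation invariant. Let $\Omega\subset X^{t+\theta}$ be bounded, and suppose that its closure $\overline\Omega$ in $X^t$ lies in $V$. Then there are a compact set $K\subset V$ and a constant $C$ such that every equivariant $F\in C^{k+1}(V,Y^t)$ satisfies
\begin{equation}\label{eq:transfer}
\|F\|_{k,\Omega,t+\theta}\le C\,[F]_{k+1,K}.
\end{equation}
If $\Omega$ is convex and translation invariant, one can take $K=\overline\Omega$. Moreover, every such $F$ belongs to $C^k(V\cap X^{t+\theta},Y^{t+\theta})$.
\end{lemma}
\begin{proof}
By (F1), $\overline\Omega$ is compact in $X^t$. For small $y_0>0$, the compact set
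\[
K=\{u+\lambda(\tau_yu-u):\ u\in\overline\Omega,\ 0\le\lambda\le1,\ |y|\le y_0\}
\]
lies in $V$. It equals $\overline\Omega$ in the convex invariant case. By Plancherel's theorem,
\begin{equation}\label{eq:gagliardo}
\|v\|_{t+\theta}^2\asymp\|v\|_t^2+\int_{|y|\le y_0}\|\tau_yv-v\|_t^2\,\frac{dy}{|y|^{d+2\theta}}\qquad(v\in H^t).
\end{equation}

Let $i\le k$, $u\in\Omega$ and $\|h_j\|_{t+\theta}\le1$, and put $v=D^iF(u)(h_1,\dots,h_i)$. Equivariance gives $\tau_yv=D^iF(\tau_yu)(\tau_yh_1,\dots,\tau_yh_i)$. Therefore
\begin{align*}
\tau_yv-v={}&\int_0^1D^{i+1}F\big(u+\lambda(\tau_yu-u)\big)(\tau_yh_1,\dots,\tau_yh_i,\tau_yu-u)\,d\lambda\\
&+\sum_{l=1}^iD^iF(u)(\tau_yh_1,\dots,\tau_yh_{l-1},\tau_yh_l-h_l,h_{l+1},\dots,h_i).
\end{align*}
In each term, all directions other than the difference lie in the unit ball of $X^{t+\theta}$. Since derivatives are symmetric,
\[
\|\tau_yv-v\|_t\le[F]_{k+1,K}\Big(\|\tau_yu-u\|_t+\sum_l\|\tau_yh_l-h_l\|_t\Big).
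\]
Also $\|v\|_t\le[F]_{k+1,K}$. Applying \eqref{eq:gagliardo} to $v$, to $u$ and to the $h_l$ gives \eqref{eq:transfer}.

For the last assertion, let $\Omega$ be a small ball of $X^{t+\theta}$ around a point of $V\cap X^{t+\theta}$. By Lemma \ref{lem:band}(iii) and Proposition \ref{prop:compact}(i), there are $\Psi_j\in\cP^{\rm eq}_{\ell^\infty}$ with $[F-\Psi_j]_{k+1,K}\to0$. By \eqref{eq:transfer}, the $\Psi_j$ and their first $k$ derivatives converge uniformly on $\Omega$ in the $H^{t+\theta}$ operator norms. So their limit $F$ is $C^k$ there.
\end{proof}

\section{Proofs of the Approximation Theorems}\label{app:proofs}
\begin{proof}[Proof of Theorem \ref{th:closure}]
Clearly (i) implies (ii). The space $\fB^t_\cS$ and the spaces of paralinear maps are norm closed. So (ii), applied with $K=\{u\}$, and Lemma \ref{lem:necessary} give (iii). Proposition \ref{prop:compact}(ii) and Lemma \ref{lem:products} show that (iii) implies (i), with constant biases in the equivariant case. The assertion about (C1) is Lemma \ref{lem:band}(iii).
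\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bounded}]
Put $\theta=(s-s_0)/\kappa<1$ and $s_j=s_0+j\theta$. By Lemma \ref{lem:transfer} and induction, every equivariant $E\in C^{k+\kappa}(U,Y^{s_0})$ belongs to $C^{k+\kappa-j}(U\cap X^{s_j},Y^{s_j})$ for $j\le\kappa$.

Apply \eqref{eq:transfer} with $t=s_{\kappa-1}$ to $\Omega$. Then apply it with $t=s_{\kappa-2}$ to the compact set just obtained, and continue down to $s_0$. We get a compact set $K\subset U$ and a constant $C$, both independent of $E$, such that
\begin{equation}\label{eq:chain}
\|E\|_{k,\Omega,s}\le C\,[E]_{k+\kappa,K}\le C\,\|E\|_{k+\kappa,K,s_0},
\end{equation}
where the middle seminorm is taken at $t=s_0$.

By Proposition \ref{prop:compact}(i), there is $\Psi\in\cP^{\rm eq}_\cS$ with $[F-\Psi]_{k+\kappa,K}<\eps/(2C)$. The choice $\cS=\ell^\infty$ is always allowed, by Lemma \ref{lem:band}(iii). Then \eqref{eq:chain} gives $\|F-\Psi\|_{k,\Omega,s}<\eps/2$, and Lemma \ref{lem:products} completes the proof.
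\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Constants $C$ do not depend on $\eps$ or on the integers $j,m,L$ below. Put $T_j=D^jF(0)/j!$ and $\vartheta=s-s_0$.

\emph{Step 1: a polynomial of logarithmic degree.}
The ball $\mathbb B_R$ is compact in $X^{s_0}$. By analyticity,
\[
\|D^jF(u)\|_{\cL^j(X^{s_0},Y^{s_0})}\le C^{j+1}j!\qquad(u\in\mathbb B_R,\ j\ge0).
\]
So there is $\delta>0$ such that the functions $\varphi(z)=z^iD^iF(zu)$, for $u\in\mathbb B_R$ and $i\le k+\kappa$, extend holomorphically to $\Sigma=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\delta\}$ with a common bound.

Let $\omega$ be the conformal map of the unit disc onto $\Sigma$ with $\omega(0)=0$ and $\omega'(0)>0$. By symmetry it is real on the real axis, and $\omega(\rho)=1$ for some $\rho\in(0,1)$. For $\varphi(z)=\sum_j\varphi_jz^j$, let $\ell_m(\varphi)$ be the value at $\rho$ of the Taylor polynomial of degree $m$ of $\varphi\circ\omega$. Since $\omega(0)=0$, we have $\ell_m(\varphi)=\sum_{j\le m}c_{j,m}\varphi_j$ with real numbers $c_{j,m}=\ell_m(z^j)$. Cauchy's estimates give
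\[
\|\varphi(1)-\ell_m(\varphi)\|\le\frac{\rho^{m+1}}{1-\rho}\sup_\Sigma\|\varphi\|,\qquad |c_{j,m}|\le C^{j+1}.
\]

Set $F_m(u)=\sum_{j\le m}c_{j,m}T_j(u,\dots,u)$. The $j$-th Taylor coefficient of $z^iD^iF(zu)$ is the $i$-th derivative of $u\mapsto T_j(u,\dots,u)$. Hence $\|F-F_m\|_{k+\kappa,\mathbb B_R,s_0}\le C\rho^m$. The map $F_m$ is equivariant. Since $\mathbb B_R$ is convex and invariant, \eqref{eq:chain} holds with $K=\mathbb B_R$. Therefore
\begin{equation}\label{eq:step1}
\|F-F_m\|_{k,\mathbb B_R,s}\le C\rho^m .
\end{equation}
The term $T_0=F(0)$ is a constant function, so only the terms with $j\ge1$ need further work.

\emph{Step 2: all frequencies but one lie in a hyperbolic cross.}
For $q\ge0$, let $\Delta_q$ project onto the modes with $2^q\le\br n<2^{q+1}$. Decompose each argument of $T_j$ dyadically. Sort the tuples $(q_1,\dots,q_j)$ by the first place $l$ at which their maximum is attained, and by $\mathbf q=(q_i)_{i\ne l}$. Summing over $q_l$ gives, on trigonometric polynomials,
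\[
T_j=\sum_{l,\mathbf q}T_{j,l,\mathbf q},\qquad T_{j,l,\mathbf q}(h)=T_j(\Delta_{q_1}h_1,\dots,\Pi_{l,\mathbf q}h_l,\dots,\Delta_{q_j}h_j).
\]
Here $\Pi_{l,\mathbf q}$ is the sum of the $\Delta_q$ with $q>q_i$ for $i<l$ and $q\ge q_i$ for $i>l$.

By equivariance, $T_j$ maps modes $n_1,\dots,n_j$ to the mode $n_1+\dots+n_j$. So the part $\Delta_qh_l$ contributes to the output block $\Delta_r$ only if $2^r<j\,2^{q+1}$. Write $|\mathbf q|=\sum_{i\ne l}q_i$. If $\|h_i\|_s\le1$ for $i\ne l$, the $H^{s_0}$ bound on $T_j$ gives
\[
\|\Delta_rT_{j,l,\mathbf q}(h)\|_s\le C^j\,2^{-\vartheta|\mathbf q|}\sum_{q:\ 2^{r-q}<2j}2^{\vartheta(r-q)}\|\Delta_qh_l\|_s .
\]
The convolution kernel on the right has sum at most $Cj^\vartheta$. By Young's inequality in $\ell^2$,
\[
\|T_{j,l,\mathbf q}\|_{\cL^j(X^s,Y^s)}\le C^j\,2^{-\vartheta|\mathbf q|}.
\]

Let $F_{m,L}$ be obtained from $F_m$ by discarding all terms with $|\mathbf q|>L$. Since
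\[
\sum_{|\mathbf q|>L}2^{-\vartheta|\mathbf q|}\le2^{-\vartheta L/2}(1-2^{-\vartheta/2})^{-j},
\]
we obtain, for $m\ge1$,
\begin{equation}\label{eq:step2}
\|F_m-F_{m,L}\|_{k,\mathbb B_R,s}\le C^m\,2^{-\vartheta L/2}.
\end{equation}

\emph{Step 3: counting neurons.}
In each retained term, expand the arguments $\Delta_{q_i}u$, $i\ne l$, into modes $n_i$ and components $a_i$. Let $\mathbf e_{a}$ denote the coordinate vectors of the input. Each resulting summand has the form
\begin{equation}\label{eq:atom}
\prod_{i\ne l}\big(\hat u_{a_i}(n_i)\,e_{n_i}\big)\cdot A\,\Pi_{l,\mathbf q}u,\qquad
A:=e_{-\sum_{i\ne l}n_i}\,T_j\big((e_{n_i}\mathbf e_{a_i})_{i\ne l},\,\cdot\,\big).
\end{equation}
The operator $A$ is bounded on $H^{s_0}$ and commutes with translations, so it is a multiplier with bounded symbol. Thus each component of \eqref{eq:atom} is a product of $j$ complex multipliers applied to $u$. The number of summands of degree $j$ is at most
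\[
C^j\sum_{|\mathbf q|\le L}2^{d|\mathbf q|}\le C^j\,2^{(d+1)L}\sum_{\mathbf q}2^{-|\mathbf q|}\le(2C)^j\,2^{(d+1)L}.
\]

Since $F_{m,L}$ is real, we may take real parts. By \eqref{eq:reim}, this turns each product into at most $2^j$ products of real multipliers. By Lemma \ref{lem:products}, $F_{m,L}$ is then a limit of networks of width at most $C^m2^{(d+1)L}$. In view of \eqref{eq:step1} and \eqref{eq:step2}, it suffices to take first $m$ and then $L$ of order $\log(2/\eps)$. This gives $W\le C\eps^{-\gamma}$.

Finally, suppose that (C1) holds for $\cS$. The operator $T_j((e_{n_i}\mathbf e_{a_i})_{i\ne l},\cdot)$ is a multiple of a derivative of $DF$ at $0$, so it lies in the complex span of $\fB^{s_0}_\cS$. By Lemma \ref{lem:band}(ii), the symbol of $A$ has entries in $\overline\cS$. Approximating them by elements of $\cS$ does not change the width.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sobolev}]
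Suppose first that networks converge to $F$ in \eqref{eq:sob}. Along a subsequence, their derivatives converge in operator norm at $\nu$-almost every point. By Lemma \ref{lem:necessary}, the pointwise conditions in (C1) and (C2) hold $\nu$-almost everywhere. They define a closed set of points, which is all of $X^t$ when $\nu$ has full support. It remains to prove sufficiency.

\emph{Step 1: reduction to simple maps.}
Let $\chi\in C^\infty_c(\R)$ equal $1$ on $[-1,1]$, and put $F_R(u)=\chi(\|u\|_t^2/R^2)F(u)$. The derivatives of the cutoff are bounded uniformly for $R\ge1$. So $\|F-F_R\|_{\mathcal W^{k,p}_\nu}\to0$ by dominated convergence. The map $F_R$ and its first $k$ derivatives are bounded. It satisfies (C1), because the cutoff adds a term of rank one. By (C2) for $F$,
\[
\lim_{n\to\infty}\eta_n(D^iF_R(u))\le\|D^iF_R(u)-D^iF(u)\|\qquad(2\le i\le k).
\]

Fix a large $R$. We apply Lemma \ref{lem:twoscale} to $F_R$ and repeat the four choices in the proof of Proposition \ref{prop:compact}, now measuring errors in $L^p(\nu)$. For large $n$, the terms $\mathcal H$ and $D^iF_R(u)-D^iF_R(P_nu)$ are small, by the last display and dominated convergence. The map $B$ has compact support in $E_n$. By (F3), it is approximated with $k-1$ derivatives, uniformly on $E_n$, by a smooth cutoff times a polynomial whose coefficients are band operators. For large $N$ the two remaining terms are small, by dominated convergence. Finally we approximate $F_R|_{E_N}$, with $k$ derivatives, in the same way as $B$.

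It therefore suffices to approximate scalar-valued maps of the form
\[
u\mapsto\beta(P_Nu)\,\phi\cdot Lu,
\]
where $N$ is arbitrary, $\beta\in C_c^\infty(E_N)$, $\phi$ is a trigonometric polynomial, and $Lu$ is either $1$ or an $\cS$-multiplier applied to $u$.

\emph{Step 2: reduction to Hornik's theorem.}
Define
\[
Z(u)(x)=(\tau_xP_Nu,\ \cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d)\in E_N\times\R^{2d}.
\]
Each coordinate of $Z(u)$ is either a trigonometric polynomial or a finitely supported multiplier applied to $u$. We have $\beta(P_Nu)\phi(x)=g(Z(u)(x))$, where $g\in C_c^\infty$ extends the function $(z,x)\mapsto\beta(\tau_{-x}z)\phi(x)$ from the submanifold $E_N\times\T^d$.

Let $r=\lceil t\rceil$ and $q=\max(p,2)$. The $x$-derivatives of $Z(u)$ up to order $r$ are bounded by $C(1+\|u\|_t)$. By (F1) and the chain rule, for any smooth $f$ and $i\le k$,
\[
\big\|D^i\big[f(Z(u))\,Lu\big]\big\|\le C(1+\|u\|_t)^{r+1}\sum_{|\alpha|\le k+r}\|(\partial^\alpha f)(Z(u))\|_{L^q(\T^d)} .
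\]
Let $\lambda$ be the image of the finite measure $(1+\|u\|_t)^{q(r+1)}\,d\nu(u)\,dx$ under $(u,x)\mapsto Z(u)(x)$. Then
\[
\|f(Z(\cdot))\,L\|_{\mathcal W^{k,p}_\nu}\le C\sum_{|\alpha|\le k+r}\|\partial^\alpha f\|_{L^q(\lambda)} .
\]
By (F4) with $\psi=\sigma'$, we may therefore replace $g(Z(u))$ by a linear combination of terms $\sigma'(Au+b)$, with an $\cS$-multiplier $A$ and a trigonometric polynomial $b$.

Finally,
\[
\frac{\sigma(Au+b+\delta Lu)-\sigma(Au+b)}\delta=Lu\int_0^1\sigma'(Au+b+\xi\delta Lu)\,d\xi\ \longrightarrow\ \sigma'(Au+b)\,Lu
\]
as $\delta\to0$. By (F2), the derivatives converge at each $u$ and are bounded by a polynomial in $\|u\|_t$. So the convergence holds in \eqref{eq:sob}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:elliptic}]
(i) Lipschitz functions of $\iota(n)$ lie in $\overline{\cS_R}$. So $\Phi$ is a deep $\cS_R$-network, and it satisfies (C1) and (C2) by Lemma \ref{lem:necessary}. By the implicit function theorem, $F$ is smooth and
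\begin{equation}\label{eq:ift}
DF(u)=-\big(D_v\Phi(u,F(u))\big)^{-1}D_u\Phi(u,F(u)).
\end{equation}
Lemma \ref{lem:band}(i) gives (C1).

For (C2), differentiate $\Phi(u,F(u))=0$ a total of $i\ge2$ times. This expresses $D_v\Phi\,D^iF(u)$ as a sum of terms as in Lemma \ref{lem:compose}, built from derivatives of $\Phi$ and from derivatives of $u\mapsto(u,F(u))$ of order less than $i$. So (C2) follows by induction on $i$.

(ii) By (F2) and the analytic implicit function theorem, $F$ is analytic, so the proof of Theorem \ref{th:rate} applies with $s_0=t$. We must show that the symbols of the multipliers $A$ in \eqref{eq:atom} can be approximated with polynomially many parameters.

Let $\operatorname{Lip}(\mathfrak m)$ be the Lipschitz constant of a symbol $\mathfrak m$ as a function of $\iota(n)$. We have $\iota(n+l)=S\iota(n)/|S\iota(n)|$ for the shear $S(x,x_0)=(x+x_0l,x_0)$, and $\|S^{\pm1}\|\le1+|l|$. Hence
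\[
\operatorname{Lip}(\mathfrak m(\cdot+l))\le C\br l^2\operatorname{Lip}(\mathfrak m).
\]
Fix $\mu\ge\max(2,t)$. Let $\mathfrak W$ be the space of operators $\sum_le_l\,\mathfrak m_l(D)$, where $\mathfrak m_l(D)$ has symbol $\mathfrak m_l$, with finite norm
\[
\sum_l\big(\br l^\mu\|\mathfrak m_l\|_\infty+\operatorname{Lip}(\mathfrak m_l)\big).
\]
By the shift estimate, composition is continuous on this Banach space. Its elements are bounded on $H^t$. Let $\mathcal A\subset H^t$ be the Banach algebra of functions with $\sum_l\br l^\mu|\hat u(l)|<\infty$. Multiplication embeds $\mathcal A$ continuously in $\mathfrak W$.

By equivariance $F(0)$ is constant. So $D_v\Phi(0,F(0))$ is a multiplier with Lipschitz symbol. Its inverse has a bounded symbol, which is then Lipschitz too. It is thus invertible both on $\mathcal A$ and in $\mathfrak W$. By the analytic implicit function theorem in $\mathcal A$, and local uniqueness in $H^t$, the map $F$ is analytic from a neighborhood of $0$ in $\mathcal A$ into $\mathcal A$. By \eqref{eq:ift}, $u\mapsto DF(u)$ is then analytic near $0$ as a map from $\mathcal A$ into $\mathfrak W$. Its Taylor coefficients grow at most geometrically. So the symbol $\mathfrak m$ of $A$ in \eqref{eq:atom} satisfies
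\[
\|\mathfrak m\|_\infty+\operatorname{Lip}(\mathfrak m)\le C^j\prod_{i\ne l}\br{n_i}^\mu\le C^j\,2^{\mu(L+j)} .
\]
Since $j\le m$, and $m$ and $L$ are of order $\log(2/\eps)$, this bound is polynomial in $1/\eps$.

Extend $\mathfrak m$ to a Lipschitz function on $[-1,1]^{d+1}$. By Jackson's theorem it is within $C\operatorname{Lip}(\mathfrak m)/N$ of a polynomial of degree $N$. By (F1), changing $\mathfrak m$ by $\delta$ in the supremum norm changes \eqref{eq:atom} by at most $C^j\delta$ in $\|\cdot\|_{k,\mathbb B_R,s}$. The number of summands and the coefficients $c_{j,m}$ are polynomial in $1/\eps$. So a degree $N$ that is polynomial in $1/\eps$ suffices.

The other factors in \eqref{eq:atom} involve one mode each, and $I-\Pi_{l,\mathbf q}$ involves at most $C2^{dL}$ modes. Each of the polynomially many neurons is therefore described by polynomially many real numbers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fno}]
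Let $\Gamma$ be the orthogonal projection onto gradient fields. Its symbol is $nn^{\mathsf T}/|n|^2$ for $n\ne0$ and $0$ for $n=0$, a Lipschitz function of $\iota(n)$. The field $v=F_{\rm cell}(u)$ is characterized by
\[
\Phi(u,v)=\Gamma\big(e^u(v+\mathbf e_1)\big)+(I-\Gamma)v=0 .
\]
This has the form \eqref{eq:implicit} with analytic $g$. It is affine in $v$, with $D_v\Phi=\Gamma e^u+I-\Gamma$.

We check that $D_v\Phi$ is invertible on $H^t$ for $u\in H^t$, $t>d/2$. The commutator of $\Gamma$ with $e_l$ is compact. By (F1) and density, so is its commutator with $e^{\pm u}$. Thus $\Gamma e^{-u}+I-\Gamma$ inverts $D_v\Phi$ modulo compact operators. Deforming $u$ to $0$ shows that the Fredholm index is zero. An element $v$ of the kernel satisfies $v=\Gamma v$ and $\Gamma(e^uv)=0$. Hence $\int e^u|v|^2=0$ and $v=0$.

So $F_{\rm cell}$ is defined and analytic on all of $H^t$, and it is equivariant by uniqueness. Theorem \ref{th:elliptic} applies with any $t\in(d/2,s)$.

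Now let $G$ be a deep $\cS_F$-network, and put $T=DF_{\rm cell}(0)-DG(0)$. We have $DF_{\rm cell}(0)h=-\Gamma(h\mathbf e_1)$. Its first component has symbol $-n_1^2/|n|^2$, which is $-1$ on the first coordinate axis and $0$ on the second. By Lemmas \ref{lem:necessary} and \ref{lem:band}(ii), the diagonal of $DG(0)$ has a single limit as $|n|\to\infty$. Hence, along one of the two axes,
\[
\liminf\frac{\|Te_n\|_s}{\|e_n\|_s}\ge\frac12 .
\]
Taking normalized real or imaginary parts, we obtain real unit vectors $h_N\rightharpoonup0$ with $\liminf\|Th_N\|_s\ge1/2$. This proves the first inequality.

Property \eqref{eq:weak} holds for $G$. It also holds for $F_{\rm cell}$, which is a limit of networks in $\|\cdot\|_{1,\mathbb B_R,s}$ for every $R$. With $E=F_{\rm cell}-G$ we get
\[
E(Rh_N)-E(-Rh_N)=2R\,Th_N+o(1),
\]
and the second inequality follows.
\end{proof}

\end{document}
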